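\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rc{\mathbb{R}}
\def\Cc{\mathbb{C}}
\def\Kc{\mathcal{K}}
\def\res{\mathrm{res}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Small coordinates of the eigenvectors of band matrices with noisy
spectral data: a root law, and reconstruction in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric matrix of half-bandwidth $r$ with positive outer diagonal is
determined by its eigenvalues and the first $r$ coordinates of its
eigenvectors. These coordinates are often far below the machine precision.

We describe the matrix that results when they are known to high
\emph{relative} accuracy. Suppose that the eigenvalues are separated, and that
the first $r$ coordinates of each eigenvector carry an independent random
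error that is small relative to their joint length. Cut the eigenvectors of the
resulting matrix at any multiple of $r$. With high probability, the norms of
both parts are the $r$th roots of the corresponding norms for an explicit
\emph{tridiagonal} matrix. This holds up to a factor polynomial in the dimension
and in the reciprocals of the separation, the noise level and the failure
probability.

We draw three consequences. For separated eigenvalues and Gaussian starting
vectors, the angle between an eigenvector and a block Krylov space obeys the
same root law, in both directions, relative to the single-vector Krylov space of
the same dimension. Certain pentadiagonal matrices of order $n$ are not
recovered from their noisy spectral data unless $\Omega(n)$ digits are correct.
Finally, for fixed $r$, a band matrix with the perturbed spectral data can be
approximated in a nearly linear number of bit operations.
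\end{abstract}

\noindent
{\bf Math subject classification:} 65F15, 65F18, 65F10, 15B52, 65Y20

\tableofcontents

\section{Introduction}
\label{sec_intro}

The eigenvectors of band matrices often have exponentially small coordinates.
Osipov \cite{Osipov} showed, for a class of symmetric tridiagonal matrices, that
the small leading coordinates are nevertheless determined by the entries to high
relative accuracy and can be so computed. He also proposed the extension to band
matrices. We study the converse questions for band matrices. If the leading
coordinates are known to high relative accuracy, what do they say about the
other coordinates and about the matrix? How fast can the matrix be computed?

Let $r$ be a proper divisor of $n$, let
$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ be real, and let $V$ be a
real $n\times r$ matrix with rows $v_1,\dots,v_n$. If the block Krylov matrix $K$
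below is invertible, we define $J(V)$ by
\begin{align}
K=(V,\Lambda V,\dots,\Lambda^{n/r-1}V)=QR,\qquad J(V)=Q^T\Lambda Q,
\label{eq_J}
\end{align}
where $Q$ is orthogonal and $R$ is upper triangular with positive diagonal. The
matrix $J(V)$ has half-bandwidth $r$. Every symmetric matrix of half-bandwidth $r$
with positive outer diagonal equals $J(V)$, where $v_i$ consists of the first $r$
coordinates of the $i$th vector of an orthonormal eigenbasis (see
\cite{BoleyGolub}).

We model data of relative accuracy $0<\varepsilon\le1/2$ by
\begin{align}
v_i=v_i^0+\varepsilon\,\|v_i^0\|\,\gamma_i,\qquad i=1,\dots,n.
\label{eq_noise}
\end{align}
Here the $v_i^0$ are nonzero rows, and the $\gamma_i$ are independent and uniform
on $[-1/r,1/r]^r$. The lengths $\|v_i^0\|$ are arbitrary. Throughout,
$0<g,\delta\le1$, and $C$ denotes absolute constants.

Our principal result reduces the band case to the tridiagonal one.
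Theorem~\ref{thm_root} in Section~\ref{sec_root} is a more general version, which
admits complex eigenvalues, multiplicities up to $r$, and other distributions.

\begin{thm}
Suppose that $\lambda_1,\dots,\lambda_n\in[-1,1]$ are at mutual distance at least
$g$, and that $V$ is given by \eqref{eq_noise}. Suppose also that $\tilde J$ is
the tridiagonal matrix obtained from \eqref{eq_J} when $V$ is replaced by the
single column $(\|v_1^0\|^r,\dots,\|v_n^0\|^r)^T$. Then the following holds with
probability at least $1-\delta$. If $X$ and $Y$ are unit eigenvectors of $J(V)$
and $\tilde J$ with the same eigenvalue, and $m\in\{r,2r,\dots,n-r\}$, then
\begin{align}
\frac1M\le\frac{\|(X_1,\dots,X_m)\|}{\|(Y_1,\dots,Y_m)\|^{1/r}}\le M,\qquad
\frac1M\le\frac{\|(X_{m+1},\dots,X_n)\|}{\|(Y_{m+1},\dots,Y_n)\|^{1/r}}\le M,
\label{eq_intro_root}
\end{align}
where $M=(n/(g\varepsilon\delta))^C$.
\label{thm_band}
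\end{thm}

\begin{remark}
The norms in \eqref{eq_intro_root} can be arbitrarily small, while $M$ does not
depend on their size. The directions of the $v_i^0$ do not enter $\tilde J$ at all.
Thus, for $r\ge2$, very weak noise erases their influence on exponentially small
coordinates. In Section~\ref{sec_recovery} we deduce that $J(V)$ can be far from
the noiseless matrix after only $O(\log M)$ rows.
\end{remark}

\begin{remark}
The noise is in the spectral data. Random matrix entries have a different effect:
under standard assumptions they produce $r$ distinct Lyapunov exponents (see the
account in \cite{GoldsheidSodin}). The main step of our proof,
Theorem~\ref{thm_key}, shows that the interpolating matrix polynomials of random
spectral data grow at a single rate in all directions.
\end{remark}

Formula \eqref{eq_J} describes the block Lanczos process, so the same analysis
applies to block Krylov methods. We write $\Kc_k(A,G)$ for the span of the columns
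of $G,AG,\dots,A^{k-1}G$.

\begin{thm}
Suppose that $A$ is a real symmetric $n\times n$ matrix with $\|A\|\le1$, whose
eigenvalues are at mutual distance at least $g$. Suppose also that $1\le r<n$, and
that $G\in\Rc^{n\times r}$ and $b\in\Rc^n$ are standard Gaussian. Then, with
probability at least $1-\delta$,
\begin{align}
\frac1M\le
\frac{\tan\angle(x,\Kc_k(A,G))}{\big(\tan\angle(x,\Kc_{rk}(A,b))\big)^{1/r}}
\le M,\qquad M=\Big(\frac n{g\delta}\Big)^C,
\end{align}
for every eigenvector $x$ of $A$ and every $k\ge1$ with $rk<n$. The same is true
for complex normal $A$ and complex Gaussian $G,b$.
\label{thm_lanczos}
\end{thm}

The two spaces have the same dimension. In other words, a block of size $r$
divides the number of correct digits by $r$, up to an additive $\log M$, whatever
the distribution of the eigenvalues. Theorem~\ref{thm_root} contains similar laws
for linear systems and for the least singular value of $K$.

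The classical bounds for block methods \cite{Saad,OLeary} are upper bounds, built
from scalar polynomials whose degree is the depth $k$. Meyer, Musco and Musco
\cite{MMM} analyze single-vector and small-block methods for low-rank
approximation. Chen, Epperly, Meyer, Musco and Rao \cite{CEMMR} treat all block
sizes by bounding the least singular value of a random block Krylov matrix from
below; related bounds are due to Peng and Vempala \cite{PengVempala} and Nie
\cite{Nie}. These singular value bounds are one-sided, and contain a gap raised
to a power proportional to the depth. Shao \cite{Shao} studies small blocks through
matrix polynomials, identifies noncommutativity as the obstacle, and conjectures a
probabilistic bound. For a single vector, potential theory gives sharp asymptotic
rates \cite{Kuijlaars,BK}. We know of no earlier two-sided comparison of block and
single-vector methods with a polynomial loss.

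The root law also tells us where to interpolate, and this leads to a fast
algorithm. The usual stable methods for computing $J(V)$ need on the order of $n^2$
operations for fixed $r$ (see \cite{GraggHarrod,AmmarGragg}).

\begin{thm}
Suppose that $r$ is a proper divisor of $n$, that $p\ge2+\log_2n$ is an integer,
and that $\lambda_1,\dots,\lambda_n\in[-1,1]$ are distinct multiples of $2^{-p}$.
Suppose also that $v_1^0,\dots,v_n^0\in\Rc^r$ are nonzero, with entries that have
$p$-bit mantissas and $p$-bit exponents. Then a randomized algorithm performs
$n\,(rp)^{O(1)}$ bit operations and, with probability at least $1-2^{-p}$, returns
a symmetric matrix $\hat J$ of half-bandwidth $r$ such that
\begin{align}
\|\hat J-Q^T\Lambda Q\|\le2^{-p}.
\end{align}
Here $Q$ is an orthogonal matrix whose first $rk$ columns span $\Kc_k(\Lambda,V)$
for every $k\le n/r$, and the rows of $V$ satisfy
$\|v_i-v_i^0\|\le2^{-p}\|v_i^0\|$. Afterwards, $Q$ or $Q^T$ can be applied to a unit
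vector with error $2^{-p}$ at the same cost.
\label{thm_algo}
\end{thm}

The point of Theorem~\ref{thm_algo} is the case $r\ge2$, in which the interpolating
polynomials have no explicit product formula. The exponents in all three theorems
are large and have not been optimized, and the algorithm has not been implemented.

Section~\ref{sec_prel} collects standard material. The root law is proved in
Section~\ref{sec_analytical}, and Theorem~\ref{thm_algo} in
Section~\ref{sec_algo}. Section~\ref{sec_app} treats block Krylov methods and the
recovery of band matrices. Section~\ref{sec_examples} shows that the dependence on
the noise level and on the separation cannot be removed.

\section{Mathematical and Numerical Preliminaries}
\label{sec_prel}

Norms are Euclidean or spectral, and $s_{\min}$ is the least singular value.

\subsection{Krylov Spaces and Band Matrices}
\label{sec_krylov}

A \emph{vector polynomial} is a polynomial $F$ with values in the space of columns
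$\Cc^r$. For complex nodes $\lambda_i$ and rows $v_i$, we put
\begin{align}
[F]=\big(v_1F(\lambda_1),\dots,v_nF(\lambda_n)\big)^T,\qquad
\Kc_k=\Kc_k(\Lambda,V)=\{[F]:\deg F<k\}.
\end{align}
For a coordinate vector $e_i$ and a nonzero subspace $\mathcal Y$,
\begin{align}
\cot\angle(e_i,\mathcal Y)=\sup_{0\ne y\in\mathcal Y}\frac{|y_i|}{\|y-y_ie_i\|}.
\label{eq_cot}
\end{align}
In \eqref{eq_J}, the first $rk$ columns of $Q$ span $\Kc_k$, and the $i$th row $X$
of $Q$ is a unit eigenvector of $J(V)$ for $\lambda_i$. Therefore
\begin{align}
\|(X_1,\dots,X_{rk})\|=\cos\angle(e_i,\Kc_k),\qquad
\|(X_{rk+1},\dots,X_n)\|=\sin\angle(e_i,\Kc_k).
\label{eq_head}
\end{align}
Since $\Lambda$ maps column $j$ of $K$ to column $j+r$, the outer diagonal of $J(V)$ is
\begin{align}
\beta_j=J(V)_{j,j+r}=R_{j+r,j+r}/R_{jj}.
\label{eq_beta}
\end{align}

\subsection{Scalar Interpolation and Fekete Sets}
\label{sec_fekete}

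We mark scalar objects with a tilde. For distinct $\mu_1,\dots,\mu_n\in\Cc$ and
positive $w_1,\dots,w_n$, let $\tilde\Kc_m$ be the space of vectors
$(w_if(\mu_i))_{i=1}^n$, where $f$ is a scalar polynomial of degree less than $m$.
Let $S\subset\{1,\dots,n\}$ have $m$ elements, and let $\tilde\ell_j$, $j\in S$, be
the Lagrange polynomials of the nodes $\mu_j$, $j\in S$. Then $y\in\tilde\Kc_m$ if
and only if
\begin{align}
y_i=\sum_{j\in S}\tilde L^S_{ij}y_j\quad(i\notin S),\qquad
\tilde L^S_{ij}=\frac{w_i}{w_j}\tilde\ell_j(\mu_i).
\label{eq_Lscalar}
\end{align}
We call $S$ a \emph{Fekete set} in $D\subset\{1,\dots,n\}$ if it maximizes
\begin{align*}
\prod_{j\in S}w_j\prod_{j,l\in S,\ j<l}|\mu_j-\mu_l|
\end{align*}
among the $m$-element subsets of $D$. Exchanging $j$ for $i$ multiplies this product
by $|\tilde L^S_{ij}|$. Hence, for a Fekete set,
\begin{align}
|\tilde L^S_{ij}|\le1\qquad(i\in D\setminus S,\ j\in S).
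\label{eq_fekete}
\end{align}

\subsection{Numerical Tools}

The two tools below are needed only in Section~\ref{sec_algo}.

\subsubsection{Fast Summation}

Let $x_1,\dots,x_m,y_1,\dots,y_m\in[-2,2]$ be multiples of $2^{-q}$, and let
$m,|a_j|\le2^q$. All the sums
\begin{align*}
\sum_{j:\,y_j\ne x_i}\frac{a_j}{x_i-y_j},\qquad
\sum_{j:\,y_j\ne x_i}a_j\log|x_i-y_j|
\end{align*}
can be evaluated with absolute error $2^{-q}$ in $m\,q^{O(1)}$ bit operations by
multipole expansions \cite{GR,DGR}. Indeed, there are $O(q)$ dyadic levels. On each
of them, a point $x_i$ interacts with $O(1)$ well separated cells, through
geometrically convergent expansions with $O(q)$ terms of $O(q)$ bits.

\subsubsection{Cauchy-like Matrices}

The next statement combines randomized range finding \cite{HMT} with the homotopy
method for inverting structured matrices \cite{Pan}.

\begin{thm}
Suppose that $m,d\le2^s$, and that $\Lambda$ is an $m\times m$ diagonal matrix whose
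diagonal entries are distinct multiples of $2^{-s}$ in $[-1,1]$. Suppose also that
$G$ is real symmetric with spectrum in $[2^{-s},2^s]$, and that
$\Lambda G-G\Lambda$ has rank at most $d$. Suppose finally that $q\ge Cs$, and that a
procedure returns $Gx$ with error at most $2^{-q}\|x\|$. Then, with probability at
least $1-2^{-s}$, $O(d)$ calls and $m(dq)^{O(1)}$ further bit operations produce
representations of $G$ and $G^{-1}$. From these, either matrix is applied to a vector
$x$ with error at most $2^{Cs-q}\|x\|$ in $m(dq)^{O(1)}$ bit operations.
\label{thm_cauchy}
\end{thm}

\begin{proof}
We may assume $d\le m$. The matrix $\Delta=\Lambda G-G\Lambda$ is skew-symmetric, and
$\Delta=\Delta WW^T$ for some $m\times d$ matrix $W$ with orthonormal columns. For a
Gaussian $m\times d$ matrix $X$, we have $\Delta=\Delta X(W^TX)^{-1}W^T$. The norms of
$X$ and $(W^TX)^{-1}$ are at most $2^{O(s)}$, except with probability
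$2^{-s}/(2s+3)$ (see e.g.\ \cite{SST}). Let $U$ be the $m\times d$ orthonormal factor
in a Householder factorization of the computed $\Delta X$. Then
$\|\Delta-UU^T\Delta\|\le2^{O(s)-q}$, and we obtain $U^T\Delta=-(\Delta U)^T$ from
$2d$ more calls. Since $G_{ij}=\Delta_{ij}/(\lambda_i-\lambda_j)$ for $i\ne j$, the
off-diagonal part of $G$ is now applied by $d$ fast summations. The diagonal is
recovered from the product of $G$ with the vector of ones.

So far we used only symmetry, the bound on the norm and the bound on the rank. All
three hold for $(G+tI)^{-1}$, $t\ge0$, whose commutator with $\Lambda$ is
$-(G+tI)^{-1}\Delta(G+tI)^{-1}$. Let $t$ run through $2^s,2^{s-1},\dots,2^{-s},0$. For
consecutive values $t,t'$,
\begin{align*}
\|I-(G+tI)^{-1}(G+t'I)\|\le1/2,
\end{align*}
and the bound is $3/4$ with the stored approximations in place of the exact matrices.
Thus $O(q)$ steps of iterative refinement apply $(G+t'I)^{-1}$ with error
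$2^{O(s)-q}$, and the first paragraph gives its representation. For $t'=2^s$ we
precondition with $2^{-s-1}I$. The errors do not accumulate, because the previous
inverse serves only as a preconditioner.
\end{proof}

\section{Analytical Apparatus}
\label{sec_analytical}

In this section $1\le r<n$ are arbitrary integers, the nodes $\lambda_i$ are complex
with $|\lambda_i|\le1$, and $v_i=\rho_i\xi_i$, where $\rho_i>0$ and $\xi_i$ is a row
of length $r$.

\subsection{Interpolation by Vector Polynomials}

Let $S\subset\{1,\dots,n\}$ have $m=rk$ elements, $k\ge1$. We call $S$ \emph{regular}
if the only vector polynomial of degree less than $k$ with $\xi_jF(\lambda_j)=0$ for
all $j\in S$ is zero. For such $S$ we define the following objects.
\begin{itemize}
\item For $j\in S$, $\ell_j$ is the vector polynomial of degree less than $k$ with
$\xi_i\ell_j(\lambda_i)=\delta_{ij}$ for all $i\in S$. Its coefficient of $z^{k-1}$ is
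$u_j$.
\item $\Omega_S(z)=z^kI+z^{k-1}W+\dots$ is the monic $r\times r$ matrix polynomial of
degree $k$ with $\xi_j\Omega_S(\lambda_j)=0$ for all $j\in S$.
\item $\omega_S(z)=\prod_{j\in S}(z-\lambda_j)$.
\end{itemize}
We drop the subscript $S$ when it is clear. As in \eqref{eq_Lscalar}, $y\in\Kc_k$ if
and only if
\begin{align}
y_i=\sum_{j\in S}L^S_{ij}y_j\quad(i\notin S),\qquad
L^S_{ij}=\frac{\rho_i}{\rho_j}\,\xi_i\ell_j(\lambda_i).
\label{eq_L}
\end{align}
The first three identities below belong to the standard theory of matrix polynomials
\cite{GLR}. The last two are the ones that drive our argument.

\begin{thm}
Suppose that $S$ is regular, and that $E$ is an $r\times r$ matrix. Then, with all
sums taken over $j\in S$,
\begin{align}
(z-\lambda_j)\,\ell_j(z)&=\Omega(z)u_j,\label{eq_id1}\\
\det\Omega(z)&=\omega(z),\label{eq_id2}\\
\Omega(z)^{-1}&=\sum\frac{u_j\xi_j}{z-\lambda_j},\label{eq_id3}\\
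\Omega(z)^{-1}E\,\Omega(z)&=E+\sum\frac{u_j\xi_jE\,\Omega(\lambda_j)}{z-\lambda_j},
\label{eq_id4}\\
W&=-\sum\lambda_j\,\ell_j(\lambda_j)\,\xi_j.\label{eq_id5}
\end{align}
\label{thm_id}
\end{thm}

\begin{proof}
By regularity, a vector polynomial $F$ of degree at most $k$, whose coefficient of
$z^k$ is $c$, satisfies
\begin{align}
F=\Omega c+\sum\ell_j\,\xi_jF(\lambda_j).
\label{eq_expand}
\end{align}
Taking $F=(z-\lambda_j)\ell_j$ gives \eqref{eq_id1}. On vector polynomials of degree
less than $k$, consider the map $F\mapsto zF-\Omega c$, where $c$ is now the coefficient
of $z^{k-1}$. It is the block companion matrix of $\Omega$, so its characteristic
polynomial is $\det\Omega$. By \eqref{eq_id1}, the $\ell_j$ form an eigenbasis with
eigenvalues $\lambda_j$, which gives \eqref{eq_id2}. Applying \eqref{eq_expand} to the
columns of $I$ and of $E\Omega$, and using \eqref{eq_id1}, we obtain \eqref{eq_id3} and
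\eqref{eq_id4}.

Differentiation of \eqref{eq_id1} gives $\Omega'(\lambda_j)u_j=\ell_j(\lambda_j)$.
Hence, by \eqref{eq_id3}, the two sides of
\begin{align*}
\Omega'(z)\,\Omega(z)^{-1}=\sum\frac{\ell_j(\lambda_j)\xi_j}{z-\lambda_j}
\end{align*}
differ by a polynomial. Both vanish at infinity, so they are equal. The left side is
$kI/z-W/z^2+O(z^{-3})$, and comparison of the coefficients of $z^{-2}$ gives
\eqref{eq_id5}.
\end{proof}

\subsection{Random Rows}

We make two assumptions, one on the rows and one on the nodes.

\medskip\noindent
{\bf Assumption R.} The numbers $\rho_i>0$ are deterministic, the rows $\xi_i$ are
independent, and for some $0<\sigma\le1$
\begin{align}
\mathbb E\|\xi_i\|\le1,\qquad
\mathbb P\big(|\xi_iy|\le\sigma t\|y\|\big)\le t
\quad\text{for all }t>0,\ 0\ne y\in\Cc^r.
\label{eq_R}
\end{align}

The model \eqref{eq_noise} satisfies this with $\rho_i=2\|v_i^0\|$ and
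$\sigma=\varepsilon/(2r^{3/2})$. To see it, choose $s$ with $|y_s|\ge\|y\|/\sqrt r$ and
fix all coordinates of $\gamma_i$ but the $s$th. The event in \eqref{eq_R} confines
that coordinate to an interval of length at most $4\sigma t\sqrt r/\varepsilon$. A
real or complex standard Gaussian row divided by $\sqrt r$ satisfies \eqref{eq_R} with
$\sigma=1/(2\sqrt r)$.

\medskip\noindent
{\bf Assumption N.} For each $i$, at most $r$ indices $j$ (including $i$) satisfy
$|\lambda_j-\lambda_i|<g$. With $\eta=g/(20n^2)$, deterministic comparison nodes
$\mu_i$ are given such that
\begin{align}
|\mu_i-\lambda_i|\le\eta,\qquad|\mu_i-\mu_j|\ge\eta/n\quad(i\ne j).
\end{align}

If the $\lambda_i$ are at mutual distance at least $g$, we can take $\mu_i=\lambda_i$.
In general, $\mu_i$ can be chosen successively among the $n+1$ points
$\lambda_i-\eta+2l\eta/n$, $0\le l\le n$, since each earlier choice excludes at most one
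of them.

The following theorem is the heart of the paper. It needs no separation of the nodes,
and its bound is polynomial in the degree.

\begin{thm}
Suppose that Assumption R holds, that $|S|=m=rk$, and that no value occurs more than $r$
times among the $\lambda_j$, $j\in S$. Then $S$ is almost surely regular. Moreover, for
any $0<\tau<1$, with probability at least $1-5m^2\tau$,
\begin{align}
\|\Omega_S(z)\|\cdot\|\Omega_S(z)^{-1}\|\le
1+\frac{2m^2}{\sigma^3\tau^6\,\min_{j\in S}|z-\lambda_j|}
\label{eq_key}
\end{align}
simultaneously for all complex $z$ with $\omega_S(z)\ne0$.
\label{thm_key}
\end{thm}

\begin{proof}
The determinant of the interpolation problem is linear in each row $\xi_j$. It is not
identically zero. Indeed, list the nodes so that equal ones are consecutive, and assign
the $r$ coordinate rows to them cyclically; the problem then splits into $r$ scalar
problems with $k$ distinct nodes each. By \eqref{eq_R}, each $\xi_j$ almost surely avoids
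any fixed proper subspace. Substituting the rows one at a time, we see that the
determinant is almost surely nonzero.

Put $c_j=\ell_j(\lambda_j)$. The conditions at the indices other than $j$ determine
$\ell_j$ up to a scalar. Therefore $c_j=y/(\xi_jy)$, where $y\ne0$ is independent of
$\xi_j$. By \eqref{eq_R}, with probability at least $1-2m\tau$,
\begin{align}
\|\xi_j\|\le\frac1\tau,\qquad\|c_j\|\le\frac1{\sigma\tau}\qquad\text{for all }j\in S.
\label{eq_key1}
\end{align}
By \eqref{eq_id5}, these inequalities imply
\begin{align}
\|W\|\le\frac m{\sigma\tau^2}.
\label{eq_key2}
\end{align}

Now fix $j$, replace $\xi_j$ by an independent copy $\hat\xi_j$, and let
$\hat\Omega,\hat W$ be the resulting objects. The difference $\Omega-\hat\Omega$ has
degree less than $k$ and satisfies the homogeneous conditions at all indices other than
$j$. Hence $\Omega-\hat\Omega=\ell_jb$ for a constant row $b$. The coefficient of
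$z^{k-1}$ gives $W-\hat W=u_jb$. Evaluation at $\lambda_j$ gives
$\hat\xi_j\Omega(\lambda_j)=(\hat\xi_jc_j)\,b$. Together,
\begin{align}
u_j\,\hat\xi_j\Omega(\lambda_j)=(\hat\xi_jc_j)\,(W-\hat W).
\label{eq_key3}
\end{align}
The modified rows have the same law as the original ones, so they too satisfy
\eqref{eq_key1} and \eqref{eq_key2}, except with probability $2m\tau$. Also, $\hat\xi_j$
is independent of $\Omega$. Thus, except with probability $\tau$,
\begin{align*}
\|\hat\xi_j\Omega(\lambda_j)\|\ge\sigma\tau\,\|\Omega(\lambda_j)\|.
\end{align*}
All these events hold for all $j$, except with probability
$2m\tau+m(2m+1)\tau\le5m^2\tau$. The left side of \eqref{eq_key3} is a column times a
row, so its norm is the product of their norms. We conclude that
\begin{align}
\|\xi_j\|\,\|u_j\|\,\|\Omega(\lambda_j)\|\le
\frac1\tau\cdot\frac1{\sigma\tau}\cdot\frac1{\sigma\tau^2}\cdot\frac{2m}{\sigma\tau^2}
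=\frac{2m}{\sigma^3\tau^6}.
\label{eq_key4}
\end{align}
Finally, for any invertible $B$, the maximum of $\|B^{-1}EB\|$ over $\|E\|\le1$ equals
$\|B^{-1}\|\,\|B\|$; it is attained at a matrix of rank one. Thus \eqref{eq_id4} and
\eqref{eq_key4} give \eqref{eq_key}.
\end{proof}

From now on, $a\lesssim b$ means $a\le(n/(g\sigma\delta))^C\,b$, and $a\asymp b$ means
$a\lesssim b\lesssim a$. For any index $i$ and any set $S$, we put
\begin{align}
P_S(i)=\prod_{l\in S\setminus\{i\}}|\mu_i-\mu_l|^{1/r}.
\end{align}

\begin{thm}
Suppose that Assumptions R and N hold, and that $\mathcal F$ is a deterministic family
of at most $5n^2$ sets whose sizes are positive multiples of $r$. Then, with probability
at least $1-\delta$, we have $\|\xi_i\|\lesssim1$ for all $i$, and every $S\in\mathcal F$
has the following properties.
\begin{enumerate}
\item[(i)] If $|z-\lambda_j|\ge\eta$ for all $j\in S$, then every singular value of
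$\Omega_S(z)$ is $\asymp|\omega_S(z)|^{1/r}$.
\item[(ii)] For all $j\in S$ and $1\le i\le n$,
\begin{align*}
\|\Omega_S(\lambda_i)\|\lesssim P_S(i),\qquad
\|u_j\|\asymp\frac1{P_S(j)},\qquad
\|\ell_j(\lambda_i)\|\lesssim\frac{P_S(i)}{P_S(j)}.
\end{align*}
\end{enumerate}
\label{thm_est}
\end{thm}

\begin{proof}
For each $i$, choose a circle $\Gamma_i$ with center $\lambda_i$ and radius in
$[2\eta,4r\eta]$, at distance at least $2\eta$ from all nodes. This is possible because
each of the at most $r-1$ other nearby nodes excludes an interval of radii of length
$4\eta$. The circle encloses the nodes of at most $r-1$ indices $l\ne i$. Hence there is
a unit vector $y_i$, independent of $\xi_i$, with $\xi_ly_i=0$ for all of them.

Take $\tau=\delta/(30n^4)$. Except with probability $25n^4\tau+2n\tau\le\delta$, the
bound \eqref{eq_key} holds for all $S\in\mathcal F$, and $\|\xi_i\|\le1/\tau$ and
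$|\xi_iy_i|\ge\sigma\tau$ hold for all $i$. By \eqref{eq_id2}, the geometric mean of the
singular values of $\Omega_S(z)$ is $|\omega_S(z)|^{1/r}$. This proves (i).

Next, let $z\in\Gamma_i$. If $|\lambda_l-\lambda_i|\ge g$, then
$|z-\lambda_l|/|\mu_i-\mu_l|$ differs from $1$ by at most
$(4r+2)\eta/(g-2\eta)\le1/(3n)$. There are at most $r$ other indices $l$. For them,
$|z-\lambda_l|$ and, if $l\ne i$, $|\mu_i-\mu_l|$ lie in $[\eta/n,2]$. Taking $r$th roots,
we get
\begin{align}
|\omega_S(z)|^{1/r}\asymp P_S(i)\qquad(z\in\Gamma_i).
\label{eq_circle}
\end{align}
The maximum principle on $\Gamma_i$, with (i) and \eqref{eq_id1}, now gives
\begin{align}
\|\Omega_S(\lambda_i)\|\lesssim P_S(i),\qquad
\|\ell_j(\lambda_i)\|\lesssim P_S(i)\,\|u_j\|.
\label{eq_est1}
\end{align}
By \eqref{eq_id3} and the choice of $y_j$,
\begin{align*}
u_j\,(\xi_jy_j)=\frac1{2\pi\mathrm i}\oint_{\Gamma_j}\Omega_S(z)^{-1}y_j\,dz,
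\end{align*}
so (i) and \eqref{eq_circle} give $\|u_j\|\lesssim1/P_S(j)$. The reverse inequality
follows from $\xi_j\ell_j(\lambda_j)=1$ and \eqref{eq_est1}. This proves (ii).
\end{proof}

\subsection{The Root Law}
\label{sec_root}

We compare the block problem with the scalar problem of Section~\ref{sec_fekete}, for
the nodes $\mu_i$ and the weights
\begin{align}
w_i=\rho_i^{\,r}.
\end{align}
For $c\in\Cc^r$, we define
\begin{align*}
\res_k(c)&=\min\{\|[F]\|:\deg F\le k,\ F(0)=c\}=\min_{x\in\Kc_k}\|Vc-\Lambda x\|,\\
\widetilde\res_m&=\min\{\|(w_if(\mu_i))_i\|:\deg f\le m,\ f(0)=1\},\\
h_k(c)&=\min\{\|[F]\|:F(z)=cz^k+\text{lower order terms}\}.
\end{align*}
Also, $\tilde K$ denotes the $n\times n$ matrix with entries $w_i\mu_i^{\,l}$, $0\le l<n$.

\begin{thm}
Suppose that Assumptions R and N hold. Then, with probability at least $1-\delta$, all of
the following statements are true.
\begin{enumerate}
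\item[(a)] For every $i$ and every $k\ge1$ with $rk<n$,
\begin{align*}
\tan\angle(e_i,\Kc_k)\asymp\big(\tan\angle(e_i,\tilde\Kc_{rk})\big)^{1/r}.
\end{align*}
\item[(b)] If $|\lambda_i|\ge g$ for all $i$, then for every unit vector $c$ and every
$k\ge1$ with $r(k+1)\le n$,
\begin{align*}
(\widetilde\res_{rk+r-1})^{1/r}\lesssim\res_k(c)\lesssim(\widetilde\res_{rk})^{1/r}.
\end{align*}
\item[(c)] If $r$ divides $n$, then $s_{\min}(K)\asymp s_{\min}(\tilde K)^{1/r}$, where
$K=(V,\dots,\Lambda^{n/r-1}V)$.
\item[(d)] For all unit vectors $c,c'$ and every $k\ge0$ with $r(k+1)<n$, we have
$h_{k+1}(c)\lesssim h_k(c')$.
\end{enumerate}
\label{thm_root}
\end{thm}

\begin{proof}
The sets used below depend only on the $\mu_i$ and $w_i$, and Theorem~\ref{thm_est} is
needed for at most $2n^2+3n+1\le5n^2$ of them. We assume its conclusions for all these
sets. For $i\notin S$ and $j\in S$, \eqref{eq_Lscalar} gives
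\begin{align}
\frac{\rho_iP_S(i)}{\rho_jP_S(j)}=\big(|\tilde L^S_{ij}|\,|\mu_i-\mu_j|\big)^{1/r}.
\label{eq_ratio}
\end{align}
Hence, by \eqref{eq_L} and Theorem~\ref{thm_est}(ii),
\begin{align}
|L^S_{ij}|\lesssim\frac{\rho_iP_S(i)}{\rho_jP_S(j)}\lesssim|\tilde L^S_{ij}|^{1/r}.
\label{eq_exchange}
\end{align}

(a) Let $S$ be a Fekete set of size $rk$ in $\{1,\dots,n\}\setminus\{i\}$. By
\eqref{eq_fekete} and \eqref{eq_exchange}, all rows of $L^S$ and $\tilde L^S$ other than
row $i$ have entries $\lesssim1$. Thus $\|y-y_ie_i\|\asymp\|(y_j)_{j\in S}\|$, both on
$\Kc_k$ and on $\tilde\Kc_{rk}$. By \eqref{eq_cot},
\begin{align}
\cot\angle(e_i,\Kc_k)\asymp\max_{j\in S}|L^S_{ij}|,\qquad
\cot\angle(e_i,\tilde\Kc_{rk})\asymp\max_{j\in S}|\tilde L^S_{ij}|.
\label{eq_cotL}
\end{align}
One of the two inequalities in (a) now follows from \eqref{eq_exchange}.

For the other, let $j$ attain the second maximum in \eqref{eq_cotL}, and let
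$S'=(S\setminus\{j\})\cup\{i\}$. The vector $y\in\Kc_k$ that has $y_j=1$ and vanishes on
$S\setminus\{j\}$ satisfies $y_i=L^S_{ij}$ and $y_j=L^{S'}_{ji}y_i$. Therefore
$L^S_{ij}L^{S'}_{ji}=1$, and likewise $\tilde L^S_{ij}\tilde L^{S'}_{ji}=1$. Applying
\eqref{eq_exchange} to $S'$, we get $|L^S_{ij}|\gtrsim|\tilde L^S_{ij}|^{1/r}$.

(b) Let $m<n$, and let $T$ be a Fekete set of size $m+1$ in $\{1,\dots,n\}$. Put
$a_j=|\tilde\ell_j(0)|/w_j$ for $j\in T$, and let $a=a_{j_0}$ be the largest of these
numbers. Lagrange interpolation at $0$ gives $\widetilde\res_m\ge1/(a\sqrt n)$. By
\eqref{eq_fekete}, the polynomial $f=\tilde\ell_{j_0}/\tilde\ell_{j_0}(0)$ satisfies
$|w_if(\mu_i)|\le1/a$ for all $i$. Thus $\widetilde\res_m\asymp1/a$. We also note that any
product of the ratios $|\lambda_l/\mu_l|$ over distinct indices is $\asymp1$.

First take $m=rk$, $S=T\setminus\{j_0\}$ and $F(z)=\Omega_S(z)\Omega_S(0)^{-1}c$. Then
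$[F]$ vanishes on $S$. For $i\notin S$, Theorem~\ref{thm_est} gives
\begin{align*}
|v_iF(\lambda_i)|\lesssim\frac{\rho_iP_S(i)}{\prod_{l\in S}|\mu_l|^{1/r}}
=|w_if(\mu_i)|^{1/r}\le a^{-1/r}.
\end{align*}
This is the upper bound. Next take $m=rk+r-1$, so that $|T|=r(k+1)$, and form the
$\ell_j$ for the set $T$. Any $F$ of degree at most $k$ satisfies
$F(0)=\sum_{j\in T}\ell_j(0)[F]_j/\rho_j$. By \eqref{eq_id1} and Theorem~\ref{thm_est},
\begin{align*}
\frac{\|\ell_j(0)\|}{\rho_j}\lesssim
\frac{\prod_{l\in T}|\mu_l|^{1/r}}{\rho_jP_T(j)}\lesssim a_j^{1/r}.
\end{align*}
Hence $\|F(0)\|\lesssim a^{1/r}\|[F]\|$, which is the lower bound.

(c) Take $S=\{1,\dots,n\}$. The columns of $K^{-1}$ and $\tilde K^{-1}$ are the
coefficient vectors of $\ell_j/\rho_j$ and $\tilde\ell_j/w_j$. For a polynomial of degree
less than $n$, the norm of the coefficient vector is $\asymp$ its maximum on the circle
$|z|=1+1/n$. On this circle, each ratio $|z-\lambda_l|/|z-\mu_l|$ is within $1/(10n)$ of
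$1$. So \eqref{eq_id1} and Theorem~\ref{thm_est} give, on the circle,
\begin{align*}
\frac{\|\ell_j(z)\|}{\rho_j}\asymp\frac{|\omega_S(z)|^{1/r}}{\rho_jP_S(j)}
\asymp\Big(\frac{|\tilde\ell_j(z)|}{w_j}\Big)^{1/r}.
\end{align*}
It remains to maximize over $z$ and $j$.

(d) Let $S$ be a Fekete set of size $r(k+1)$ in $\{1,\dots,n\}$. The choice $F=\Omega_Sc$
gives $h_{k+1}(c)\lesssim\max_{i\notin S}\rho_iP_S(i)$. If $F(z)=c'z^k+\dots$, then
$c'=\sum_{j\in S}u_j[F]_j/\rho_j$, and therefore
$h_k(c')\gtrsim\min_{j\in S}\rho_jP_S(j)$. We conclude by \eqref{eq_fekete} and
\eqref{eq_ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_band}]
The matrix $K$ is almost surely invertible by Theorem~\ref{thm_key}. We apply
Theorem~\ref{thm_root}(a) with $\mu_i=\lambda_i$, $\rho_i=2\|v_i^0\|$ and
$\sigma=\varepsilon/(2r^{3/2})$. The cosine and sine of an acute angle $\alpha$ are within
a factor $\sqrt2$ of $\min(1,\cot\alpha)$ and $\min(1,\tan\alpha)$, respectively. Thus
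\eqref{eq_intro_root} follows from \eqref{eq_head}, applied to $J(V)$ and to $\tilde J$.
\end{proof}

\section{Numerical Algorithms}
\label{sec_algo}

\subsection{Problem Settings}

We work under the hypotheses of Theorem~\ref{thm_algo}, and set
\begin{align*}
g=\varepsilon=2^{-p},\qquad\delta=2^{-p-1},\qquad\mu_i=\lambda_i,\qquad
\rho_i=2\|v_i^0\|.
\end{align*}
The algorithm itself perturbs the rows according to \eqref{eq_noise}. The variables
$\gamma_i$ are continuous, but only their leading bits are ever drawn. The sign $\lesssim$
now hides a factor $2^{O(p)}$. All spaces and matrices in this section are real.

\subsection{Informal Description of the Algorithm}

We split $\Rc^n$ into a Krylov space of about half the dimension and its orthogonal
complement, and continue recursively. Each part is parametrized by a subset of the
coordinates. By \eqref{eq_exchange}, the parametrization is well conditioned if the subset
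is close to a Fekete set of the \emph{scalar} problem, and such a subset can be found
quickly. By Theorem~\ref{thm_est}, the interpolating matrix polynomial has moderate size
after division by a suitable scalar polynomial. It is then obtained from a well conditioned
Cauchy-like system. The exponentially large and small factors are all scalars, and we store
their logarithms.

\subsection{Selection of the Nodes}

The relaxation in the next proof is a discrete form of Rakhmanov's constrained equilibrium
problem \cite{Rakhmanov}. Its comparison with a dyadic form is related to the multilevel
norms of \cite{Oswald}, and the minimization over a tree follows the approach of
\cite{Tamir}.

\begin{thm}
Suppose that $\lambda_i\in[-1,1]$, $i\in D$, are distinct multiples of $2^{-p}$, that the
$\phi_i$ are integers of modulus at most $2^{O(p)}$, and that $0<m<|D|$. Then one can find,
deterministically and in $|D|\,p^{O(1)}$ bit operations, a set $S\subset D$ of $m$ elements
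such that
\begin{align*}
U(i)=\phi_i+\sum_{l\in S\setminus\{i\}}\log|\lambda_i-\lambda_l|
\end{align*}
satisfies $U(i)\le U(j)+O(p)$ for all $i\in D\setminus S$ and $j\in S$.
\label{thm_select}
\end{thm}

\begin{proof}
\emph{Relaxation.} Number the nodes in increasing order. For $x\in\Rc^D$ and
$E\subset\Rc$, let $x(E)$ be the sum of the $x_i$ with $\lambda_i\in E$. Put
$t_0=2^{-p}/3$ and
\begin{align*}
e(t)&=\frac1t\int_{\Rc}x\big((y,y+t]\big)^2dy
=\sum_{i,j}x_ix_j\Big(1-\frac{|\lambda_i-\lambda_j|}t\Big)_+,\\
\mathcal E(x)&=e(2)+\int_{t_0}^2e(t)\,\frac{dt}t=x^TNx.
\end{align*}
Integration gives $N_{ij}=\log(2/|\lambda_i-\lambda_j|)$ for $i\ne j$, and
$N_{ii}=N_0=1+\log(2/t_0)=O(p)$. Choose an integer $\Theta=2^{O(p)}$ with
$\Theta\ge8(\max|\phi_i|+|D|N_0)$. Let $x^*$ minimize
\begin{align*}
\Psi(x)=\tfrac12\mathcal E(x)-\sum\phi_ix_i+\tfrac12\Theta\,(x(\Rc)-m)^2
\end{align*}
over the cube $[0,1]^D$. Then $|x^*(\Rc)-m|\le1/8$. Otherwise all partial derivatives of
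$\Psi$ would have the sign of $x^*(\Rc)-m$, and $x^*$ would be the vertex of the cube at
which this difference has the opposite sign. With $U^*(i)=\phi_i-(Nx^*)_i$, the optimality
conditions give
\begin{align}
U^*(i)\le\Theta\,(x^*(\Rc)-m)\le U^*(j)\qquad\text{if }x_i^*<1\text{ and }x_j^*>0.
\label{eq_kkt}
\end{align}

\emph{Rounding.} Suppose that we know a point of the cube within $1/(16|D|)$ of $x^*$ in
each coordinate. Move the coordinates that are within this distance of $0$ or $1$ to these
values, and call the result $x$. Then $\|x-x^*\|_1\le1/8$, and $x_i=x_i^*$ whenever
$x_i^*\in\{0,1\}$. Let $S$ consist of the $i$ for which
\begin{align*}
\Big\lfloor\tfrac12+\sum_{l\le i}x_l\Big\rfloor>\Big\lfloor\tfrac12+\sum_{l<i}x_l\Big\rfloor.
\end{align*}
Then $|S|=m$, $x_j^*>0$ for $j\in S$, and $x_i^*<1$ for $i\notin S$. The partial sums of
$1_S-x^*$ have modulus at most $1$. Each row of $N$ is unimodal with values in $[0,N_0]$,
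so summation by parts gives $\|N(1_S-x^*)\|_\infty\le3N_0$. Hence
$U(i)=U^*(i)+m\log2+O(p)$, and \eqref{eq_kkt} gives the required inequality. It remains to
approximate $x^*$.

\emph{Comparison with a dyadic form.} Let $\mathcal T(x)=\sum_Ex(E)^2$, where $E$ runs over
the cells $(a,a+2^{-l}]$ with $a\in2^{-l}\mathbb Z$ and $0\le l\le p$. We claim that
\begin{align}
\frac{\mathcal T(x)}{6(p+1)^3}\le\mathcal E(x)\le2(p+1)N_0\,\mathcal T(x).
\label{eq_tree}
\end{align}
Identify an interval with the multiples of $2^{-p}$ that it contains. For $t\le2$, the
interval $(y,y+t]$ is then a disjoint union of at most $2(p+1)$ cells, and a given cell
occurs for a set of $y$ of measure at most $t$. By the Cauchy--Schwarz inequality,
$e(t)\le2(p+1)\mathcal T(x)$. This proves the upper bound.

For the lower bound, note that $t\,e(t)\le2s\,e(s)+2(t-s)\,e(t-s)$. Averaging over
$s\in[t/3,2t/3]$ gives $e(t)\le6\,\mathcal E(x)$ for $2^{-p}\le t\le1$. Let
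$\Phi(y)=x((-\infty,y])$, and let $\Phi_l(a)$ be the mean of $\Phi$ over $[a,a+2^{-l})$.
In the norm of $\ell^2(2^{-l}\mathbb Z)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\|\Phi_l(\cdot+2^{-l})-\Phi_l\|^2\le e(2^{-l}),\qquad
\|\Phi_l-\Phi_{l+1}\|^2\le\tfrac14e(2^{-l-1}).
\end{align*}
Since $\Phi_p=\Phi$ on $2^{-p}\mathbb Z$, telescoping yields, in the same norm,
\begin{align*}
\|\Phi(\cdot+2^{-l})-\Phi\|\le\sum_{l'=l}^pe(2^{-l'})^{1/2}\le(p+1)\,(6\,\mathcal E(x))^{1/2}.
\end{align*}
Squaring and summing over $l$ proves \eqref{eq_tree}.

\emph{Iteration.} Let $\mathcal M(x)=a_0\mathcal T(x)+\Theta\,x(\Rc)^2$, where
$a_0=O(p^2)$ is an integer and $a_0\ge2(p+1)N_0$. By \eqref{eq_tree}, the Hessian of
$\Psi$ lies between $\vartheta\mathcal M$ and $\mathcal M$, with $1/\vartheta=O(p^5)$.
The map that sends $x$ to
\begin{align}
\mathop{\rm argmin}_{y\in[0,1]^D}\ \nabla\Psi(x)^Ty+\tfrac12\mathcal M(y-x)
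\label{eq_prox}
\end{align}
is a gradient step followed by a projection, both in the norm $\mathcal M^{1/2}$. It fixes
$x^*$ and contracts this norm by the factor $1-\vartheta$. Moreover,
$\|x\|^2\le\mathcal M(x)\le2^{O(p)}\|x\|^2$. Thus $O(p^6)$ steps suffice, each computed
with error $2^{-Cp}$. The gradient is evaluated by fast summation.

\emph{One step.} The cells that contain nodes, together with the root $\Rc$, form a tree
with $p+2$ levels. Up to a constant, the objective in \eqref{eq_prox} is
$\sum_E\big(\tfrac12a_Ey(E)^2+c_Ey(E)\big)$, with positive integers $a_E$. Keep only the
terms of the subtree at $E$, subtract $\zeta\,y(E)$, and let $s_E(\zeta)$ be the value of
$y(E)$ at the minimizer. At a leaf, $s_E(\zeta)$ is $(\zeta-c_E)/a_E$, truncated to
$[0,1]$. Elsewhere, the optimality conditions say that $s=s_E(\zeta)$ solves
\begin{align}
s=\Sigma_E(\zeta-a_Es-c_E),
\label{eq_shear}
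\end{align}
where $\Sigma_E$ is the sum of the functions of the children. Thus the graph of $s_E$ is the
image of the graph of $\Sigma_E$ under $(\zeta,s)\mapsto(\zeta+a_Es+c_E,s)$. By induction,
$s_E$ is nondecreasing, $1$-Lipschitz and piecewise linear, with at most two breakpoints for
each node in $E$. We compute these graphs from the leaves up, by merging lists of
breakpoints. Then we start with $\zeta=0$ at the root, pass $\zeta-a_Es_E(\zeta)-c_E$ from
each $E$ to its children, and read $y$ at the leaves.

To bound the word length, round $x$, the gradient and the values of $\Sigma_E$ at its
breakpoints to multiples of $2^{-q}$. All breakpoints then stay on this grid. Since
$\Sigma_E$ is nondecreasing, \eqref{eq_shear} shows that a uniform error in $\Sigma_E$
causes no larger error in $s_E$. Errors therefore only add up on the way to the root. On the
way down they grow by a factor of at most $2^{O(p)}$ per level. Hence $q=O(p^2)$ suffices.
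\end{proof}

\subsection{Short Description of the Algorithm}

The algorithm builds a binary tree. A vertex consists of disjoint index sets $B$ and $D$,
with $|B|=ra$ and $|B\cup D|=rb$; we label it by $D$. The root has $B=\emptyset$ and
$D=\{1,\dots,n\}$, and a leaf has $b=a+1$. With $\Omega_\emptyset=I$, we define
\begin{align}
\xi_i^D=\frac{\xi_i\,\Omega_B(\lambda_i)}{P_B(i)}\qquad(i\in D).
\label{eq_local}
\end{align}
For $y\in\Rc^D$, let $Z_Dy$ be the vector of $\Kc_b$ that vanishes on $B$ and equals $y$ on
$D$. Let $\Pi_a$ be the orthogonal projection onto $\Kc_a^\perp$, and put
\begin{align}
Y_D=\Pi_aZ_D,\qquad G_D=Y_D^TY_D.
\label{eq_gram}
\end{align}
The columns of $Y_D$ form a basis of $\Kc_b\ominus\Kc_a$. At the root, $Y_D=G_D=I$.

A vertex receives the numbers $\log(\rho_iP_B(i))$ and the rows $\xi_i^D$ for $i\in D$, and
a representation of $G_D$ in the sense of Theorem~\ref{thm_cauchy}. If it is not a leaf, it
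performs Steps A--C.

\medskip\noindent
{\bf Step A:} splitting. Put $k=\lfloor(b-a)/2\rfloor$. Apply Theorem~\ref{thm_select} with
$m=rk$ and with integers $\phi_i$ within $1$ of $r\log(\rho_iP_B(i))$. Call the resulting
set $D'$, and put $D''=D\setminus D'$ and $B'=B\cup D'$. The children are $(B,D')$ and
$(B',D'')$. For $i\in D$, compute the logarithm of
\begin{align*}
t_i=\rho_iP_{B'}(i)=\rho_iP_B(i)P_{D'}(i).
\end{align*}

\noindent
{\bf Step B:} interpolation. For $l=1,\dots,k$, let $\nu_l$ be $g/2$ plus the $(rl)$th
smallest node of $D'$. Put $\chi(z)=\prod_l(z-\nu_l)$, and compute
$\theta_i=\chi(\lambda_i)/P_{D'}(i)$ for $i\in D$. Let $\Xi$ and $H$ be the matrices whose
rows, indexed by $j\in D'$, are respectively
\begin{align*}
\xi_j^D\qquad\text{and}\qquad
\Big(\frac{\xi_j^D}{\lambda_j-\nu_1},\dots,\frac{\xi_j^D}{\lambda_j-\nu_k}\Big).
\end{align*}
Compute the $r\times r$ blocks $X_1,\dots,X_k$ of $-H^{-1}\Xi$ and the columns $y_j$ of
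$(I,\dots,I)H^{-1}$. For $i\in D''$ and $j\in D'$, set $\xi_j^{D'}=\xi_j^D$ and
\begin{align}
\xi_i^{D''}=\theta_i\,\xi_i^D\Big(I+\sum_l\frac{X_l}{\lambda_i-\nu_l}\Big),\qquad
L_{ij}=\frac{t_i}{t_j}\cdot\frac{\xi_i^{D''}y_j}{\theta_j\,(\lambda_i-\lambda_j)}.
\label{eq_stepB}
\end{align}
The matrix $L$ is kept in this factored form.

\medskip\noindent
{\bf Step C:} orthogonalization. List $D'$ before $D''$, and put
\begin{align}
\begin{aligned}
T'&=\begin{pmatrix}I\\L\end{pmatrix},\quad E=\begin{pmatrix}0\\I\end{pmatrix},&
G_{D'}&=T'^TG_DT',\\
T''&=E-T'G_{D'}^{-1}T'^TG_DE,\qquad&
G_{D''}&=T''^TG_DT''.
\end{aligned}
\label{eq_stepC}
\end{align}
Use Theorem~\ref{thm_cauchy} to represent $G_{D'}$ and $G_{D'}^{-1}$, and then $G_{D''}$.

\medskip\noindent
{\bf Step D:} assembly. At each leaf, compute the Cholesky factorization $G_D=U_D^TU_D$.
Let $Q$ have the block columns $Y_DU_D^{-1}$, in the order of the leaves. To apply $Q$ to a
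vector with blocks $x_D$, set $z_D=U_D^{-1}x_D$ at the leaves and
$z_D=T'z_{D'}+T''z_{D''}$ at the other vertices; the result appears at the root. The
transposed process applies $Q^T$. The matrix $Q^T\Lambda Q$ is block tridiagonal, so its
columns with indices congruent modulo $3r$ have disjoint supports. Read it off from $3r$
products with vectors.

Finally, let $B_1,B_2,\dots$ be its subdiagonal blocks. Start with an orthogonal $O_1$, and
use Householder factorizations to find orthogonal $O_{l+1}$ for which $O_{l+1}^TB_lO_l$ is
upper triangular. Replacing $Q$ by $Q\cdot\mathrm{diag}(O_1,O_2,\dots)$ gives the band
matrix $\hat J$.

\subsection{Accuracy and Running Time}

\begin{proof}[Proof of Theorem~\ref{thm_algo}]
Step A uses only the $\lambda_i$ and $\rho_i$. Hence the tree is deterministic, and so is
the family of the $n/r$ nonempty sets of the form $B$ or $B\cup D$. We assume the
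conclusions of Theorem~\ref{thm_est} for this family; they fail with probability at most
$2^{-p-1}$.

\emph{Step B is correct.} Consider interpolation on $D'$ with the rows $\xi_j^D$. It is
regular, since a nonzero solution $F$ of the homogeneous problem would give a nonzero
solution $\Omega_BF$ for the set $B'$. Let $\Omega^\circ,\ell_j^\circ,u_j^\circ$ be its
objects, and let $u_j$ refer to the set $B'$ and the original rows. By uniqueness of
interpolation,
\begin{align}
\Omega_{B'}=\Omega_B\,\Omega^\circ,\qquad u_j^\circ=P_B(j)\,u_j.
\label{eq_factor}
\end{align}
A vector polynomial of degree less than $k$ can be written uniquely as
$F=\chi\sum_lx_l/(z-\nu_l)$, and then $\xi_j^DF(\lambda_j)=\chi(\lambda_j)(Hx)_j$. Thus $H$
is invertible, and
\begin{align*}
\Omega^\circ=\chi\cdot\Big(I+\sum_l\frac{X_l}{z-\nu_l}\Big),\qquad
y_j=\chi(\lambda_j)\,u_j^\circ.
\end{align*}
It follows that \eqref{eq_stepB} agrees with \eqref{eq_local}, and that
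$y_j/\theta_j=P_{B'}(j)u_j$. By \eqref{eq_L} and \eqref{eq_id1}, $L_{ij}=L_{ij}^{B'}$.

\emph{Step B is well conditioned.} Compare the measure with mass $1/r$ at each node of $D'$
and the measure with mass $1$ at each $\nu_l$. They have the same total mass, and their
distribution functions differ by at most $1$. For $x\in[-2,2]$, the function
$\log\max(|x-\cdot|,g/2)$ has variation $O(p)$ on $[-2,2]$. Its integrals against the two
measures therefore differ by $O(p)$. Taking $x=\lambda_i$ and $x=\nu_l$, we get
\begin{align}
|\theta_i|\asymp1,\qquad|\chi'(\nu_l)|\asymp|\omega_{D'}(\nu_l)|^{1/r}.
\label{eq_disc}
\end{align}
Block $l$ of column $j$ of $H^{-1}$ is
\begin{align*}
\frac{\chi(\lambda_j)\,\ell_j^\circ(\nu_l)}{\chi'(\nu_l)}
=\frac{\theta_j}{\nu_l-\lambda_j}\cdot
\frac{\Omega_B(\nu_l)^{-1}\Omega_{B'}(\nu_l)}{\chi'(\nu_l)}\cdot P_{B'}(j)\,u_j.
\end{align*}
The point $\nu_l$ is at distance at least $g/2$ from all nodes. By Theorem~\ref{thm_est}
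and \eqref{eq_disc}, each of the three factors has norm $\lesssim1$. Also,
$\|\xi_i^D\|\lesssim1$. Thus $\|H\|,\|H^{-1}\|\lesssim1$.

Write $\Lambda_{D'}$ for the restriction of $\Lambda$ to $D'$. Since
$\Lambda_{D'}H-H\,\mathrm{diag}(\nu_lI)=\Xi\,(I,\dots,I)$, the commutator of $\Lambda_{D'}$
and $HH^T$ has rank at most $2r$. Hence $H^{-1}=H^T(HH^T)^{-1}$ and its transpose can be
applied by Theorem~\ref{thm_cauchy} and fast summation.

Let $t_*=\min_{j\in D'}t_j$. By Theorem~\ref{thm_select}, $t_i/t_*\lesssim1$ for $i\in D''$,
while $t_*/t_j\le1$ for $j\in D'$. Thus $\|L\|\lesssim1$, and $L$ or $L^T$ is applied by $r$
fast summations whose coefficients are $\lesssim1$ and are needed only to absolute accuracy.
The logarithms of $t_i$ and $|\theta_i|$ are obtained by fast summation, and the signs of the
$\theta_i$ by sorting.

\emph{Steps C and D are correct.} Since $L_{ij}=L_{ij}^{B'}$, we have $Z_{D'}=Z_DT'$ and
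$Z_{D''}=Z_DE$. Hence $Y_{D'}=Y_DT'$. The matrix $Y_{D''}$ is obtained from $Y_DE$ by
removing its projection on the range of $Y_{D'}$, so $Y_{D''}=Y_DT''$. Thus
\eqref{eq_stepC} agrees with \eqref{eq_gram}, and Step D applies the stated matrix $Q$. Its
block columns are orthonormal bases of the spaces $\Kc_{a+1}\ominus\Kc_a$. The matrix
$Q^T\Lambda Q$ is block tridiagonal because it is symmetric and
$\Lambda\Kc_a\subset\Kc_{a+1}$.

\emph{Theorem~\ref{thm_cauchy} applies in Step C.} The matrices $G_{D'}$ and $G_{D''}$ are
the leading block and its Schur complement in $(T',E)^TG_D(T',E)$. The matrix $(T',E)$ and
its inverse have norm at most $1+\|L\|\lesssim1$. The tree has depth at most $p$, so the
spectrum of every $G_D$ lies in $[2^{-O(p^2)},2^{O(p^2)}]$.

By \eqref{eq_id1} for the set $B\cup D$, the matrix $\Delta=\Lambda Z_D-Z_D\Lambda_D$ has
entries $v_i\Omega_{B\cup D}(\lambda_i)u_j/\rho_j$, so its rank is at most $r$. The
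commutator of $\Lambda$ and $\Pi_a$ has rank at most $2r$. Therefore
\begin{align*}
\Lambda_DG_D-G_D\Lambda_D=
Z_D^T(\Lambda\Pi_a-\Pi_a\Lambda)Z_D+Z_D^T\Pi_a\Delta-\Delta^T\Pi_aZ_D
\end{align*}
has rank at most $4r$. We use Theorem~\ref{thm_cauchy} throughout with $d=4r$ and $s=Cp^2$.
It is used $O(n)$ times, so the total probability that it fails is at most $2^{-p-1}$.

\emph{Errors and cost.} The input of a child is computed from the input of its parent alone,
by a bounded number of matrix products, fast summations and applications of
Theorem~\ref{thm_cauchy}. All the matrices and inverses involved have norm at most
$2^{O(p^2)}$. Hence absolute errors grow by a factor of at most $2^{O(p^2)}$ per level. The
same is true at the leaves, and in each application of $Q$ or $Q^T$. In the final reduction
to band form, each Householder factorization defines an exactly orthogonal $O_{l+1}$ and
makes a small error in one block, so those errors do not propagate. Words of $O(p^3)$ bits
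therefore give a final error of at most $2^{-p}$.

A vertex costs $|D|\,(rp)^{O(1)}$ bit operations, and the sets $D$ on each level are
disjoint. The total cost is $n\,(rp)^{O(1)}$.
\end{proof}

\begin{remark}
The matrix $Q^T\Lambda Q$ equals $J(V)$ up to a block diagonal orthogonal similarity. The
guarantee is of mixed type: the output is close to an exact solution for data in which every
row, however small, has a small relative change. Section~\ref{sec_recovery} shows that the
exact solutions for the perturbed and the unperturbed data need not be close.
\end{remark}

\subsection{Related Algorithms}

The rotation methods of Gragg and Harrod \cite{GraggHarrod} and of Ammar and Gragg
\cite{AmmarGragg} solve the tridiagonal and band problems in quadratic time. Trogdon and
Olver \cite{TrogdonOlver} compute recurrence coefficients rapidly for certain smooth scalar
weights. The factorization \eqref{eq_factor} is the usual divide and conquer step for
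interpolation bases (see \cite{BL}). The fast algorithms of that kind are analyzed in exact
arithmetic. In our setting, Theorem~\ref{thm_key} is what allows short words.

\section{Applications}
\label{sec_app}

\subsection{Block Krylov Methods}

\begin{proof}[Proof of Theorem~\ref{thm_lanczos}]
In an orthonormal eigenbasis of $A$, both $G$ and $b$ remain standard Gaussian. We apply
Theorem~\ref{thm_root}(a) to $V=G/\sqrt r$, with $\rho_i=1$, $\mu_i=\lambda_i$,
$\sigma=1/(2\sqrt r)$, and $\delta/2$ in place of $\delta$. The comparison vector has all
coordinates equal to $1$. With probability at least $1-\delta/2$, all $|b_i|\asymp1$. By
\eqref{eq_cot}, multiplying the coordinates by the $b_i$ then changes each tangent by a factor
$\asymp1$.
\end{proof}

The upper bounds in Theorem~\ref{thm_root} have a convenient form that allows multiple
eigenvalues. It says that a block method of depth $k$ does as well as if it could apply the
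$r$th root of any scalar polynomial of degree less than $rk$.

\begin{cor}
Suppose that Assumption N holds, and that $V$ is standard Gaussian. Then, with probability at
least $1-\delta$,
\begin{align}
\tan\angle(e_i,\Kc_k)\le\Big(\frac n{g\delta}\Big)^C
\max_{j\ne i}\Big|\frac{f(\mu_j)}{f(\mu_i)}\Big|^{1/r}
\label{eq_filter}
\end{align}
for every $i$, every $k\ge1$ with $rk<n$, and every polynomial $f$ of degree less than $rk$
with $f(\mu_i)\ne0$. For the best $f$, the reverse inequality holds with $-C$ in place of $C$.
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm_root}(a) with \eqref{eq_cot} for $\tilde\Kc_{rk}$ and $w_i=1$.
\end{proof}

The classical bounds correspond to taking for $f$ the $r$th power of a polynomial of degree
$k-1$, times at most $r-1$ linear factors. In \eqref{eq_filter}, all the zeros of $f$ can be
placed independently. For example, the removal of $m$ outlying eigenvalues uses $m/r$ of the
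depth, and contributes only the $r$th root of the usual product of ratios of gaps.

Now consider a sequence of matrices as in Theorem~\ref{thm_lanczos}, with fixed $r$ and
$\log(1/g)=o(n)$. If the single-vector tangent in dimension $rk$ is
$\exp(-(\alpha+o(1))n)$, then the block tangent in the same dimension is
$\exp(-(\alpha/r+o(1))n)$, with probability tending to one. Thus the two Krylov spaces
capture the same eigenvectors exponentially well.

\subsection{Recovery of Band Matrices from Their Spectral Data}
\label{sec_recovery}

For $r=1$, the entry $R_{jj}$ in \eqref{eq_J} is the least weighted norm of a monic
polynomial of degree $j-1$. The perturbation \eqref{eq_noise} changes it by a factor between
$1-\varepsilon$ and $1+\varepsilon$. By \eqref{eq_beta}, every off-diagonal entry of a
tridiagonal matrix is therefore recovered to relative accuracy $O(\varepsilon)$. For $r\ge2$,
noise forces the $r$ interlaced subsequences of the outer diagonal to have comparable
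products.

\begin{thm}
Suppose that $r$ is a proper divisor of $n$, and that $J^0$ is a real symmetric $n\times n$
matrix of half-bandwidth $r$ with positive outer diagonal. Suppose also that $\|J^0\|\le1$,
and that its eigenvalues satisfy Assumption N. Let $v_i^0$ be the first $r$ coordinates of its
orthonormal eigenvectors, and let $V$ be given by \eqref{eq_noise}. Then, with probability at
least $1-\delta$, the outer diagonal of $J(V)$ satisfies
\begin{align}
\prod_{l=0}^{k}\beta_{s+lr}\le M\prod_{l=0}^{k-1}\beta_{s'+lr},\qquad
M=\Big(\frac n{g\varepsilon\delta}\Big)^C,
\label{eq_equal}
\end{align}
for all $1\le s,s'\le r$ and $0\le k\le n/r-2$.
\label{thm_equal}
\end{thm}

\begin{proof}
The rows $v_i^0$ are nonzero, since an eigenvector of $J^0$ is determined by its first $r$
coordinates. Let $R_0,R_1,\dots$ be the diagonal $r\times r$ blocks of $R$ in \eqref{eq_J}.
Then $h_k(c)=\|R_kc\|$, and Theorem~\ref{thm_root}(d) gives
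$\|R_{k+1}\|\lesssim s_{\min}(R_k)$. The diagonal entries of $R_k$ lie between its extreme
singular values, so $(R_{k+1})_{ss}\lesssim(R_k)_{s's'}$. By \eqref{eq_beta},
\begin{align*}
(R_k)_{ss}=(R_0)_{ss}\prod_{l=0}^{k-1}\beta_{s+lr}.
\end{align*}
Finally, $V$ is within $\varepsilon\le1/2$ of a matrix with orthonormal columns, so
$1/2\le(R_0)_{ss}\le3/2$.
\end{proof}

For instance, let $r=2$, and let the only nonzero entries of $J^0$ be those of its outer
diagonals, alternately $1/2$ and $1/16$. Its eigenvalues are $\cos(2\pi j/(n+2))$ and
$\frac18\cos(2\pi j/(n+2))$, for $j=1,\dots,n/2$. Assumption N therefore holds with $g$ of
order $n^{-2}$. Suppose that $k\le n/2-2$, and that $\beta_1,\dots,\beta_{2k+1}$ are all within
a factor $2$ of their noiseless values. Then \eqref{eq_equal} gives $4^{-k-1}\le M\,8^{-k}$,
that is,
\begin{align*}
k\le C\log\frac n{\varepsilon\delta}.
\end{align*}
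In other words, with probability at least $1-\delta$, the reconstruction is accurate in at most
$O(\log(n/(\varepsilon\delta)))$ initial rows. To recover the whole matrix with probability
greater than $1/2$, for large $n$, one needs $\log(1/\varepsilon)=\Omega(n)$.

\section{Examples}
\label{sec_examples}

Both examples are worked out by hand. They show that the factor hidden in
Theorem~\ref{thm_root} must grow at least like a power of $1/\sigma$ and a power of $1/g$.

\subsection{Example 1: The Noise Level}

Let $r=2$, $n=2k$ and $\mu_j=\lambda_j=e^{2\pi\mathrm ij/n}$. Put $v_j^0=(1,0)$ for $j\le k$,
and $v_j^0=(0,1)$ for $j>k$. Without noise, the polynomial $F(z)=((z-\mathrm i)^{k-1},0)^T$
satisfies $\|[F]\|\le\sqrt k\,2^{(k-1)/2}$, while its coefficient vector has norm at least
$2^{k-1}/\sqrt k$. Hence $s_{\min}(K)\le k\,2^{-(k-1)/2}$.

The perturbation \eqref{eq_noise} changes $K$ by at most $n\varepsilon$ in norm. On the other
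hand, $\tilde K$ is $4\sqrt n$ times a unitary matrix. By Theorem~\ref{thm_root}(c), with
probability at least $1-\delta$, the perturbed matrix satisfies
\begin{align*}
(\varepsilon\delta/n)^C\le s_{\min}(K)\le k\,2^{-(k-1)/2}+n\varepsilon.
\end{align*}
Thus the root law fails by an exponential factor without noise, and polynomially small noise
restores it. For $r=2$, our interpolation problem is rational interpolation. The effect is
related to the nearly canceling poles and zeros, known as Froissart doublets, that noise
produces in rational approximants (see \cite{GP}).

\subsection{Example 2: The Separation}

Let $r=2$ and $n=4$, and let $V$ be a standard Gaussian matrix divided by $\sqrt2$. For
$g\le1/6$, take the nodes $\mu_i=\lambda_i$ to be $\frac12,\ \frac12+g,\ 1-g,\ 1$. The
polynomial $(1-2z)(1-z)$ shows that $\widetilde\res_2=O(g)$. However,
$\res_1(c)\ge s_{\min}(V,\Lambda V)$ for every unit $c$. As $g\to0$, the right side almost
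surely has a positive limit, by the regularity statement in Theorem~\ref{thm_key}. Hence the
factor in the upper bound of Theorem~\ref{thm_root}(b) is at least of order $g^{-1/2}$.

\end{document}
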